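# Weighted Abstract Dialectical Frameworks with Sets of Acceptance Degrees: Lower Bounds for Łukasiewicz Connectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted abstract dialectical frameworks (wADFs) assign acceptance degrees to arguments. Brewka, Pührer, Strass, Wallner and Woltran placed reasoning over a fixed finite set of degrees in the polynomial hierarchy. They also proposed to generalize their semantics to interpretations that assign a *set* of degrees to each argument. We determine the cost of this step for finite frameworks over the unit interval. With minimum, maximum and negation, their bounds for credulous and skeptical acceptance persist. With the Łukasiewicz connectives, credulous admissible acceptance is $\Pi^0_1$-complete and skeptical preferred acceptance is $\Pi^1_1$-complete. Both problems stay undecidable if only compact sets are allowed. If the connective $\Delta$ and real constants are added, the sets assigned by the grounded semantics are exactly the non-empty analytic subsets of $[0,1]$. With $\Delta$, uncountably many iterations of the characteristic operator can be needed, even without constants.

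## 1 Introduction

Abstract argumentation evaluates arguments by looking only at how they are related. In Dung's frameworks [7] the only relation is attack. Abstract dialectical frameworks (ADFs) [6] give each argument its own acceptance condition, and weighted ADFs [5] let these conditions operate on degrees, for instance on numbers in $[0,1]$.

The results of [5] suggest that this generality is cheap. For a fixed finite set of degrees, credulous acceptance is in $\Sigma^p_2$ and skeptical preferred acceptance is in $\Pi^p_3$, as for ordinary ADFs [14]. For the unit interval, the only lower bound given is coNP-hardness of verifying admissibility. An example shows that reaching the grounded interpretation can take $\omega+1$ steps.

The report closes with a proposal, based on an idea from [4]. A partial interpretation can express only those pieces of information which the chosen information ordering provides. A *generalized partial interpretation* (gpi) may instead assign any non-empty set of degrees to an argument. The characteristic operator extends to gpis in a natural way, and the authors leave its study to future work.

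Our aim is to find out how far their results extend to this setting. The table summarizes the answer for finite frameworks over $[0,1]$ with rational constants. Here $\oplus$ is truncated addition and $\Delta$ tests whether a degree equals 1.

| Connectives | Sets allowed | Credulous, admissible | Skeptical, preferred |
|---|---|---|---|
| $\wedge,\vee,\neg,\Delta$ | all | in $\Sigma^p_2$ | in $\Pi^p_3$ |
| $\wedge,\vee,\neg,\oplus$ | compact | $\Pi^0_1$-complete | $\Pi^0_2$-complete |
| $\wedge,\vee,\neg,\oplus$ | all | $\Pi^0_1$-complete | $\Pi^1_1$-complete |
| $\wedge,\vee,\neg,\oplus,\Delta$ | all | $\Sigma^1_1$-complete | $\Pi^1_1$-complete |

The lower bounds need at most thirteen arguments and no constants. Thus one continuous connective moves skeptical reasoning from the polynomial hierarchy to beyond the arithmetical one. For the connectives of the last row we also characterize the grounded semantics: a single framework with two real constants produces every non-empty analytic subset of $[0,1]$, and no finite framework produces any other set.

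Section 2 collects the background, and Section 3 defines the semantics for gpis. Section 4 treats the grounded semantics. The complexity results are proved in Section 5, and Section 6 adapts them to compact sets. Section 7 reviews related work and concludes.

## 2 Background

Throughout, a wADF $D$ consists of a finite set $S$ of statements and a formula $\varphi_s$ over $S$ for each $s\in S$. Formulas are evaluated in $[0,1]$. As in [5, Section 4], $\wedge$ is minimum, $\vee$ is maximum, $\neg x=1-x$, and degrees may occur as constants. The atoms 0 and 1 are always available and do not count as constants. *Łukasiewicz formulas* may also use $x\oplus y=\min(1,x+y)$. *$\Delta$-formulas* may in addition use $\Delta$, where $\Delta1=1$ and $\Delta x=0$ for $x<1$.

In [5], interpretations map $S$ to $[0,1]\cup\{\mathbf u\}$ and are compared by an information ordering $\le_i$. The characteristic operator $\Gamma_D$ takes the greatest lower bound of the values of $\varphi_s$ over all completions. An interpretation $v$ is admissible if $v\le_i\Gamma_D(v)$, preferred if it is $\le_i$-maximal admissible, and grounded if it is the least fixpoint of $\Gamma_D$. For the two orderings of [5, Section 4] and $\Delta$-formulas with rational constants, these notions are expressible in the first-order theory of the reals. Reasoning is therefore decidable.

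We will write formulas arithmetically. An *expression* is built from variables and integers using $+$, $-$, $\min$ and $\max$. This includes $|E|$ and $E^+=\max(E,0)$. McNaughton's theorem [11] says that every continuous piecewise linear function $[0,1]^n\to[0,1]$ with integer coefficients is given by a constant-free Łukasiewicz formula. So the truncation $\min(1,E^+)$ of an expression is such a formula. It can be found effectively, by enumerating formulas and deciding equality over the reals. An expression used as a formula always stands for its truncation.

The formula $\Delta\neg E$ is the indicator function of $E\le0$. Hence every Boolean combination $G$ of linear inequalities with rational coefficients has an indicator $\Delta$-formula $[G]$.

We put $\mathbb N=\{1,2,\dots\}$. For the classes $\Sigma^0_n$, $\Pi^0_n$, $\Sigma^1_1$ and $\Pi^1_1$ see [13]. Completeness for them refers to computable many-one reductions. We use the following standard facts [9, 13].

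- A set $\mathcal P$ of tuples $\vec A$ of subsets of $\mathbb N$ is $\Sigma^1_1$ iff it has a definition $\exists f\in\mathbb N^{\mathbb N}\,\forall n\;Q(f(1),\dots,f(n))$, where $Q$ is decided by a program with oracles $\vec A$.
- Deciding whether a computable tree has an infinite branch is $\Sigma^1_1$-complete.
- The non-empty analytic subsets of $[0,1]$ are the continuous images of $\mathbb N^{\mathbb N}$ in $[0,1]$. Analytic sets are Lebesgue measurable, and projections of Borel sets are analytic.

## 3 The Generalized Framework

The following notions are taken from [5, Section 7].

**Definition 3.1.** A *gpi* $g$ assigns a non-empty set $g(s)\subseteq[0,1]$ to each statement. A *completion* of $g$ is a function $w$ with $w(s)\in g(s)$ for all $s$. The characteristic operator is given by
$$\Gamma_D(g)(s)=\{\varphi_s(w)\mid w\text{ is a completion of }g\}.$$

Smaller sets carry more information, so we take $\le_i$ to be pointwise $\supseteq$. The usual definitions then read as follows.

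**Definition 3.2.** A gpi $g$ is *admissible* if $\Gamma_D(g)\subseteq g$, *preferred* if it is $\subseteq$-minimal among the admissible gpis, and *grounded* if it is the $\subseteq$-greatest fixpoint of $\Gamma_D$.

The *stages* of $D$ are obtained by starting from $g_0(s)=[0,1]$, putting $g_{\alpha+1}=\Gamma_D(g_\alpha)$, and intersecting at limit ordinals. They stabilize at the greatest fixpoint in the lattice where empty values are allowed. If all its values are non-empty, this fixpoint is the grounded gpi.

**Example 3.3.** Let $\varphi_a=\neg a$ and $\varphi_b=a\vee\neg a$. The gpi $\{a\mapsto\{0,1\},\,b\mapsto\{1\}\}$ is preferred. It holds that $a$ has a classical value, without saying which, and therefore accepts $b$ fully. Under the flat ordering of [5], no admissible interpretation gives $b$ the degree 1. ⋄

We define *$s$-terms* inductively. The variable $s$ is an $s$-term. So is the result of substituting in $\varphi_s$ an $s'$-term for each statement $s'$. For $w\in[0,1]^S$ let $\langle w\rangle(s)=\{t(w)\mid t\text{ is an }s\text{-term}\}$.

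**Lemma 3.4.** The gpi $\langle w\rangle$ is the least admissible gpi having $w$ as a completion. An admissible $g$ is preferred iff $g=\langle w\rangle$ for all completions $w$ of $g$.

**Proof.** The first claim follows by induction on terms. For the second, $\langle w\rangle\subseteq g$ holds for each completion $w$ of $g$, and each admissible $h\subseteq g$ contains one of these gpis. □

Suppose that $D'$ extends $D$ by one new statement $s$, leaving the old conditions unchanged. Given sets of values for the old statements, call a non-empty set $X$ *invariant* if $\varphi_s$ takes its value in $X$ whenever $s$ ranges over $X$ and the old statements range over their sets.

**Lemma 3.5.** A gpi $g$ is preferred for $D'$ iff its restriction is preferred for $D$ and $g(s)$ is a minimal invariant set.

**Proof.** Admissibility is preserved if we replace the restriction by a smaller admissible one, or $g(s)$ by a smaller invariant set. Conversely, suppose that both are minimal. An admissible $h\subseteq g$ must then agree with $g$ on $D$, and hence also on $s$. □

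## 4 Grounded Semantics Over the Unit Interval

For Łukasiewicz formulas the grounded gpi is simple. By continuity, every finite stage assigns compact intervals. By compactness, $\Gamma_D$ commutes with their intersection. So $g_\omega$ is grounded and assigns intervals. We show that $\Delta$ changes this completely.

A *positive formula* is built with conjunction, disjunction and $\exists$ from atoms $X(u)$, where $X$ is a unary predicate, and from strict or weak linear inequalities with rational coefficients. Variables range over $[0,1]$, and the inequalities may contain parameters from $[0,1]$. A *system* is a finite list of definitions $X_i(x)\Leftrightarrow\psi_i(x)$ with positive $\psi_i$. Its stages $X_i^\alpha$ are computed downwards from $[0,1]$, and its *solution* is its greatest fixpoint. A relation is *representable* if a positive formula defines it over the solution of a system.

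**Lemma 4.1.** For every system and every $a\in[0,1]$ there is a wADF with $\Delta$-formulas whose grounded gpi exists and assigns $X_1\cup\{a\}$ to a statement $o$, where $X_1$ is taken from the solution. The number $a$ and the parameters enter only as constants. If stage $\alpha$ of the wADF is grounded, then stage $\alpha$ of the system is its solution.

**Proof.** Put the $\psi_i$ in prenex form. Turn each variable $u$, and one further variable $d$, into a statement with $\varphi_u=u$. These statements have the value $[0,1]$ at all stages.

For each predicate $X_i$ introduce a statement $X_i$, together with a separate copy for each occurrence of $X_i$ in an atom. All of them get the condition
$$d\wedge[\,2d=1+x\text{ and }\chi_i\,].$$
Here $\chi_i$ is the quantifier-free part of $\psi_i$, with each occurrence of an atom $X_j(u)$ replaced by $2Y=1+u$ for the copy $Y$ belonging to that occurrence.

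Completions choose the values of different copies independently, and atoms occur only positively. By induction on $\alpha$, all copies of $X_i$ therefore have the same value at stage $\alpha$. This value contains 0, and its part in $[\frac12,1]$ is $\{(1+x)/2\mid x\in X_i^\alpha\}$. Finally, let $\varphi_o$ evaluate to $d$ if $2X_1=1+d$, and to $a$ otherwise. □

If a binary relation $R$ is representable, then so is the set of points at which an infinite $R$-path starts. To see this, add the definition
$$X(x)\Leftrightarrow\exists u\,(R(x,u)\text{ and }X(u)).\tag{1}$$
The old definitions do not mention $X$, so their solution is unchanged.

For an integer $b\ge4$ and $A\subseteq\mathbb N$ put $\ulcorner A\urcorner=\sum_{i\in A}b^{-i}$. Applying (1) to the relation $bx-u\in\{0,1\}$ gives the set $C$ of all these codes. Applying it to "$u=bx$ or $x=u=1$" and removing 0 and 1 gives $N=\{b^{-n}\mid n\in\mathbb N\}$.

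**Lemma 4.2.** Let $\mathcal P$ be a $\Sigma^1_1$ set of $k$-tuples of subsets of $\mathbb N$. For all sufficiently large $b$, the relation $\{(\ulcorner A_1\urcorner,\dots,\ulcorner A_k\urcorner)\mid\vec A\in\mathcal P\}$ is representable without parameters.

**Proof.** We use register machines with registers over $\mathbb N$, oracle tests $n\in A_i$, and an instruction which puts an arbitrary number into a register (cf. [2]). Consider the machine which guesses $f(1),f(2),\dots$ and halts as soon as the predicate $Q$ of the normal form fails. It has an infinite run iff $\vec A\in\mathcal P$.

Treat the program counter as a register. A configuration is then a tuple $(x_1,\dots,x_\ell)$, with a member of $C$ for each oracle and a member of $N$ for each register. Encode it by $\sum_j2^{j-1}x_j$. For $b>2^\ell$ all digits of this number are at most $b-2$, so the encoding is injective.

The step relation on codes is representable. We quantify over the components of both configurations and describe the instruction as follows:

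- Incrementing and decrementing are division and multiplication by $b$.
- Comparing a register with a fixed number, or setting it to one, is a linear constraint.
- A guess may produce any member of $N$.
- We have $n\in A$ iff $\ulcorner A\urcorner-b^{-n}\in C$, and $n\notin A$ iff $\ulcorner A\urcorner+b^{-n}\in C$.

Now apply (1). The code of the initial configuration is an affine function of the $\ulcorner A_i\urcorner$. □

This already takes us far beyond the $\omega+1$ steps of [5, Example 3.14].

**Theorem 4.3.** There is a finite wADF with constant-free $\Delta$-formulas whose grounded gpi exists but differs from $g_\alpha$ for every countable ordinal $\alpha$.

**Proof.** Apply the last proof to the machine which reads its oracle as a tree on $\mathbb N$, guesses a branch, and halts when it leaves the tree. Let $X$ be the predicate defined by (1) from its step relation.

Fix a countable $\alpha$ and a well-founded tree of rank at least $\alpha$. The corresponding initial configuration has no infinite run, and its rank in the step relation is at least $\alpha$. The stages of the auxiliary predicates always contain their solutions. By induction, $X^\alpha$ thus contains the code of every configuration of rank at least $\alpha$. So $X^\alpha$ is not the solution. Lemma 4.1 with $a=0$ gives the wADF. □

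Lemma 4.2 only concerns subsets of thin Cantor sets. An arbitrary $x\in[0,1]$ has no spare digits in which to store a configuration. Nor can a second statement store it, since gpis do not correlate the values of different statements. We will make room by a measure argument, for which we need one more lemma.

**Lemma 4.4.** There are a fixed system and a fixed positive formula, with one parameter, which represent any given non-empty countable $E\subseteq[0,1]^3$ for a suitable value of the parameter.

**Proof.** Fix a computable bijection $\pi:\mathbb N^3\to\mathbb N$. Apply Lemma 4.2 to the set of all $(\{j\},\{n\},A,B)$ with $A=\{i\mid\pi(j,n,i)\in B\}$. This fixes $b$ and yields a representable relation $U$.

Every number in $[0,1]$ is a sum of $b-1$ members of $C$, as its base-$b$ expansion shows. Enumerate $E$, possibly with repetitions. Write the coordinates of the $n$-th triple as such sums, with summands $\ulcorner A_{j,n}\urcorner$ for $1\le j\le3(b-1)$. Put $B=\{\pi(j,n,i)\mid i\in A_{j,n}\}$.

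A triple belongs to $E$ iff there are $\nu$ and $u_1,\dots,u_{3(b-1)}$ such that $U(b^{-j},\nu,u_j,\ulcorner B\urcorner)$ holds for all $j$ and the coordinates are the corresponding sums of the $u_j$. The parameter is $\ulcorner B\urcorner$. □

**Theorem 4.5.** Consider finite wADFs with $\Delta$-formulas and real constants.

1. Every value of a grounded gpi is analytic.
2. There is one such wADF, with two constant symbols and a statement $o$, such that every non-empty analytic $A\subseteq[0,1]$ is the grounded value of $o$ for some choice of the constants.

**Proof.** For the first item, let $g$ be grounded. Consider the infinite tree whose root has type $s$ and in which every node has one child of each type $s'\in S$. Call a labelling of this tree by degrees *correct* if the label of each node of type $s'$ is obtained by applying $\varphi_{s'}$ to the labels of its children.

As $g=\Gamma_D(g)$, each $x\in g(s)$ is the root label of a correct labelling. Conversely, the labels of a correct labelling, sorted by type, form a gpi $h$ with $h\subseteq\Gamma_D(h)$. Then $h\subseteq g$ by the Knaster–Tarski theorem. So $g(s)$ is a projection of the Borel set of correct labellings.

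For the second item, let $A$ be the image of a continuous $f:\mathbb N^{\mathbb N}\to[0,1]$. For a finite sequence $\sigma$, let $A_\sigma$ be the image of the set of infinite sequences extending $\sigma$. These sets are measurable, and $A_\sigma=\bigcup_kA_{\sigma k}$.

*A tree of intervals.* We build a countable tree. Each node $v$ of depth $n$ carries a sequence $\sigma_v$ of length $n$ and a closed interval $J_v$ which meets $A_{\sigma_v}$ and has length $0<|J_v|\le2^{-n}$. The root carries $[0,1]$. Given $v$, the sets
$$B_k=(J_v\cap A_{\sigma_vk})\setminus\bigcup_{j<k}A_{\sigma_vj}\qquad(k\in\mathbb N)$$
are measurable and partition $J_v\cap A_{\sigma_v}$. Cover $B_k$ by countably many non-degenerate closed subintervals of $J_v$, each meeting $B_k$ and of length at most $2^{-n-1}$. Choose them so that their total length exceeds the measure of $B_k$ by at most $2^{-k}|J_v|$. Each of these intervals, with the sequence $\sigma_vk$, becomes a child of $v$.

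The intervals of the children of $v$ have total length at most $2|J_v|$. So the intervals at depth $n$ have total length at most $2^n$.

We claim that $x\in A$ iff $x$ lies in all intervals along some infinite branch. If $x\in J_v\cap A_{\sigma_v}$, then the same holds for some child of $v$, which gives one direction. Conversely, a branch determines some $\sigma\in\mathbb N^{\mathbb N}$. If $x$ lies in all its intervals, then $x$ is within $2^{-n}$ of $A_{\sigma|n}$ for each $n$. By continuity, $x=f(\sigma)$.

*Packing the tree into $[0,1]$.* Give each node $v$ of depth $n$ a closed interval $I_v\subseteq[0,1]$ of length $4^{-n-1}|J_v|$. These lengths sum to at most $\frac12$. We can therefore choose the $I_v$ pairwise disjoint, with $[0,\frac14]$ for the root. Let $h_v:J_v\to I_v$ be the increasing affine bijection.

For each node $v$ and child $v'$, put into $E$ the triple $(l,r,l')$ with $[l,r]=h_v(J_{v'})$ and $l'=\min I_{v'}$. By Lemma 4.4 we can represent
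$$R(z,z')\iff\exists(l,r,l')\in E:\ l\le z\le r\ \text{ and }\ 4(z'-l')=z-l.$$
Since the $I_v$ are disjoint, the $R$-successors of $h_v(x)$ are exactly the points $h_{v'}(x)$ for children $v'$ with $x\in J_{v'}$. Hence $x\in A$ iff an infinite $R$-path starts at $x/4$.

By (1), $A$ is a predicate in the solution of a system in which only the parameter depends on $A$. Apply Lemma 4.1 with some $a\in A$. □

## 5 Computational Complexity

We study the gpi versions of the problems in [5, Propositions 6.2 and 6.3]. The input is a wADF with rational constants, a statement $s$ and a rational degree $x$.

- **Cred:** Is there an admissible gpi $g$ with $g(s)=\{x\}$?
- **Skept:** Does $g(s)=\{x\}$ hold for all preferred gpis $g$?

For the connectives of [5, Section 4], even together with $\Delta$, the known bounds carry over.

**Proposition 5.1.** For formulas built with $\wedge,\vee,\neg,\Delta$, Cred is in $\Sigma^p_2$ and Skept is in $\Pi^p_3$.

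**Proof.** By Lemma 3.4, witnesses for Cred and counterexamples for Skept can be taken of the form $\langle w\rangle$. Let $Z$ consist of $0,\frac12,1,x$, the constants, and the negations of these numbers. All values of $\langle w\rangle$ lie in $Z\cup\{w(s'),1-w(s')\mid s'\in S\}$.

An increasing bijection of $[0,1]$ which fixes $Z$ pointwise and commutes with $\neg$ commutes with all acceptance conditions. We may thus assume that the values outside $Z$ are evenly spaced between consecutive members of $Z$. So we can guess a gpi of polynomial size. Checking that it is admissible is in coNP, and checking that it is preferred is in $\Pi^p_2$. □

**Proposition 5.2.** For $\Delta$-formulas, Cred is in $\Sigma^1_1$ and Skept is in $\Pi^1_1$. For Łukasiewicz formulas, Cred is in $\Pi^0_1$.

**Proof.** Cred holds iff there is a $w$ with $t(w)=x$ for all $s$-terms $t$. This is a $\Sigma^1_1$ condition. For Łukasiewicz formulas each equation defines a closed set. By compactness it then suffices that every finite set of these equations is solvable, and solvability of a finite set is decidable.

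By Lemma 3.4, $\langle w\rangle$ is preferred iff for every tuple $\vec t$ of terms, one for each statement, there is such a tuple $\vec t'$ with $\vec t'(\vec t(w))=w$. This condition is arithmetical in $w$, and so is $\langle w\rangle(s)\ne\{x\}$. Hence the complement of Skept is in $\Sigma^1_1$. □

For the lower bounds, a *machine* is a deterministic Turing machine with alphabet $\{0,1\}$, cells indexed by $\mathbb N$, and states $1,\dots,m$, where $m\ge2$. It starts in state 1 on cell 1, moves left or right in each step, never leaves the tape, and halts exactly in state $m$. It *tolerates* $P\subseteq\mathbb N$ if it runs forever when started on the characteristic sequence of $P$.

**Lemma 5.3.** Deciding whether a machine tolerates some set is $\Pi^0_1$-hard. For some non-empty set it is $\Sigma^0_2$-hard, and for some infinite set it is $\Sigma^1_1$-hard.

**Proof.** A program reading an infinite bit stream can be turned into a machine as follows. The tape is divided into blocks of fixed length. The first cell of each block holds an input bit. The other cells are work space, which includes marks for the first block and for the last block visited so far. On entering a new block, the machine halts unless its work cells are 0. We let the machine visit every block unless it halts. The tolerated sets then correspond to the streams on which the program runs forever, with the same number of ones.

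For the first claim, the program ignores the stream and runs a given computation. For the second, let $Q$ be decidable. The program waits for the first 1, say at position $n$, and then searches for a $k$ violating $Q(n,k)$. This expresses $\exists n\forall k\,Q(n,k)$. For the third, the program parses the stream as $0^{k_1-1}1\,0^{k_2-1}1\cdots$ and halts when $(k_1,\dots,k_j)$ leaves a given computable tree. □

The simulation of Section 4 is not available for Łukasiewicz formulas, for two reasons. First, continuous conditions cannot test equations exactly. Second, their coefficients are integers, so all values of $\langle w\rangle$ lie in a finitely generated additive group, and no such group contains all $b^{-n}$. We solve the first problem by tests whose precision matches the size of the change they trigger. We solve the second by using a quadratic irrational as the base.

Fix a machine $M$. Put $H=4m+2$ and $K=4H+1$, and let $\rho$ be the positive root of
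$$\rho^2+K\rho=1.$$
Then $K<1/\rho<K+1$ and $\rho^{n+2}=\rho^n-K\rho^{n+1}$. From now on, $\ulcorner A\urcorner=\sum_{i\in A}\rho^i$, and $F$ is the set of codes of finite sets. The configuration with tape content $T$, state $q$ and head position $n$ has the code $\ulcorner T\urcorner+4q\rho^n$.

Let $d=\sum_{i\ge1}e_i\rho^i$ with integers $|e_i|\le H$. Since $H\rho/(1-\rho)<\frac14$, looking at the first non-zero digit gives, for all $n\ge0$,
$$|d|\le\tfrac14\rho^n\ \text{ if }e_1=\dots=e_n=0,\qquad |d|\ge\tfrac34\rho^n\ \text{ otherwise.}\tag{2}$$
In particular, different sets have different codes. We use three auxiliary expressions:
$$\begin{aligned}
\tau(d,\eta)&=\min\big(\eta,(3\eta-4|d|)^+\big),\\
\mathrm{adj}(\xi,\eta)&=\tau(\xi-K\eta,\eta),\\
\mathrm{out}(\xi,\eta)&=\max\big(0,\ K\eta-\xi,\ 2(\xi-K\eta)-\eta\big).
\end{aligned}$$
For $\eta\ge0$, the test $\tau(d,\eta)$ equals $\eta$ if $|d|\le\eta/2$, and 0 if $|d|\ge3\eta/4$. Moreover, $\mathrm{out}(\xi,\eta)=0$ iff $0\le\xi-K\eta\le\eta/2$.

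The wADF $D_M$ has the ten statements $\beta_1,\beta_2,\kappa,p,\mu,\nu,c,z,y,e$. For a state $q$ and a symbol $\sigma$ let
$$\theta_{q,\sigma}=\tau\big(z-c-(4q+2\sigma-1)\nu,\ \nu\big).$$
For an instruction $I$ which changes $(q,\sigma)$ into $(q',\sigma')$ let
$$\delta_I=(\sigma'-\sigma-4q)\nu+4q'\mu,\qquad
\gamma_I=\begin{cases}\min(\theta_{q,\sigma},\mathrm{adj}(\nu,\mu))&\text{if $I$ moves right,}\\ \min(\theta_{q,\sigma},\mathrm{adj}(\mu,\nu))&\text{if $I$ moves left.}\end{cases}$$

We write $E_1\mid E_2$ for $(\beta_1\wedge E_1)\vee(\neg\beta_1\wedge E_2)$. In $E_1\mid E_2\mid E_3$, the statement $\beta_2$ chooses between $E_2$ and $E_3$ in the same way. The acceptance conditions are
$$\begin{aligned}
&\varphi_{\beta_i}=\neg\beta_i,\qquad\varphi_\kappa=\kappa,\qquad\varphi_p=p,\\
&\varphi_\mu=1\mid\kappa\mid\mu-K\,\mathrm{adj}(\mu,\nu),\qquad\varphi_\nu=\mu\wedge\kappa,\\
&\varphi_c=0\mid c+\min\big(\nu,(2\nu-2c)^+\big),\\
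&\varphi_z=p+4\kappa\ \Big|\ z+\sum_I\max\big(-K^2\gamma_I,\min(\delta_I,K^2\gamma_I)\big),\\
&\varphi_y=\tau(p-c-\nu,\nu).
\end{aligned}$$
Finally, $\varphi_e$ is the maximum of the following *error expressions*:

- (E1) $\min(\beta_i,1-\beta_i)$ for $i=1,2$;
- (E2) $\mathrm{out}(1,\kappa)$ and $\min\big(\mathrm{adj}(\mu,\nu),\ \mathrm{out}(\nu,\mu-K\nu)\big)$;
- (E3) $2p-1$ and $\min\big(\mathrm{adj}(\mu,\nu),\ 4|p-c|-5\nu,\ 3\mu-4|p-c|\big)$;
- (E4) $\theta_{m,0}$ and $\theta_{m,1}$.

For $P\subseteq\mathbb N$, the intended gpi $g_P$ is given by
$$\begin{gathered}
\beta_i\mapsto\{0,1\},\quad\kappa\mapsto\{\rho\},\quad p\mapsto\{\ulcorner P\urcorner\},\quad c\mapsto F,\quad e\mapsto\{0\},\\
\mu\mapsto\{\rho^n\mid n\ge0\},\qquad\nu\mapsto\{\rho^n\mid n\ge1\}.
\end{gathered}$$
It assigns to $z$ the codes of the configurations in the run of $M$ on $P$, and to $y$ the values which $\varphi_y$ takes on the sets above.

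**Lemma 5.4.**

1. The positive members of $g_P(y)$ are the numbers $\rho^n$ with $n\in P$.
2. If $M$ tolerates $P$, then $g_P$ is admissible.
3. If $g$ is admissible and $g(e)=\{0\}$, then every member of $g(p)$ is the code of a tolerated set $P$ with $g_P\subseteq g$.

In particular, the preferred gpis with $g(e)=\{0\}$ are exactly the $g_P$ for tolerated $P$.

**Proof.** We first describe how the expressions behave on the intended values.

(a) *We have $\mathrm{adj}(\rho^i,\rho^j)=\rho^j$ if $j=i+1$, and $\mathrm{adj}(\rho^i,\rho^j)=0$ otherwise.* In the first case $\rho^i-K\rho^j=\rho^{j+1}$. In the other cases $\rho^i\le\rho^j$ or $\rho^i\ge K^2\rho^j$.

(b) *Let $c=\ulcorner A\urcorner$ and $\nu=\rho^n$. The second alternative of $\varphi_c$ adds $n$ to $A$ if all members of $A$ exceed $n$, and returns $c$ otherwise.* Indeed, $c\le\nu/4$ in the first case and $c\ge\nu$ in the second. Thus $\varphi_c$ generates exactly $F$ from 0.

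(c) *Let $z$ encode a configuration with tape $T$, state $q_0$ and head position $n$, and let $c=\ulcorner A\urcorner$ and $\nu=\rho^j$. Then $\theta_{q,\sigma}\in\{0,\nu\}$. The value $\nu$ occurs for some finite $A$ iff $j=n$, $q=q_0$ and $\sigma$ is the scanned symbol.* Identify sets with their characteristic sequences. By (2), the value is $\nu$ if the first $j$ digits of the tested difference vanish, and 0 otherwise. Digit $j$ vanishes iff
$$T_j-A_j+4q_0\cdot\mathbf 1_{j=n}=4q+2\sigma-1.$$
The right side is at least 3, so this forces $j=n$. It then forces $q=q_0$ and $T_n-A_n=2\sigma-1$, whence $T_n=\sigma$. Conversely, choose $A$ to agree with $T$ below $n$ and to differ from it at $n$. The same argument applied to $\varphi_y$ proves item 1.

(d) *The second alternative of $\varphi_z$ returns either $z$ or the code of the next configuration. If there is a next configuration, its code is returned for some $c,\mu,\nu$.* By (a) and (c), $\gamma_I>0$ is possible exactly if $I$ is the applicable instruction, $\nu$ marks the old head position and $\mu$ marks the new one. In that case $\gamma_I=\min(\mu,\nu)$, and
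$$|\delta_I|\le2H\max(\mu,\nu)\le2H(K+1)\gamma_I\le K^2\gamma_I.$$
So the result is $z+\delta_I$, which encodes the next configuration. If all $\gamma_I$ vanish, the result is $z$.

For item 2, observations (a)–(d) give $\Gamma_{D_M}(g_P)(s)\subseteq g_P(s)$ for $s\ne e$. It remains to see that no error expression is positive. This is clear for (E1). It follows from (a) for (E2), and from (c) for (E4). For (E3), we have $p\le\frac14$. If $\mathrm{adj}(\mu,\nu)>0$, then $\mu=\rho^n$ and $\nu=\rho^{n+1}$ for some $n$. The digits of $p-c$ lie in $\{-1,0,1\}$. If one of the first $n$ is non-zero, then $|p-c|\ge\frac34\mu$. Otherwise $|p-c|\le\frac54\nu$.

For item 3, no error expression is positive on any completion of $g$. By (E1) and admissibility, $g(\beta_i)=\{0,1\}$. So all alternatives of all conditions are available.

*The base.* Take $x_1\in g(\kappa)$, and put $x_0=1$ and $x_{n+2}=x_n-Kx_{n+1}$. We show by induction that
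$$x_n>0,\qquad x_n,x_{n+1}\in g(\mu),\qquad x_{n+1}\le x_1,\qquad\mathrm{out}(x_n,x_{n+1})=0.$$
For $n=0$ this follows from $\varphi_\mu$ and (E2). Assume it for $n$. Then $0\le x_{n+2}\le x_{n+1}/2$, and $x_{n+1}>0$ because $x_n>0$. By $\varphi_\nu$ we have $x_{n+1}\in g(\nu)$. Also $\mathrm{adj}(x_n,x_{n+1})=x_{n+1}>0$. Hence $\varphi_\mu$ puts $x_{n+2}$ into $g(\mu)$, and (E2) gives $\mathrm{out}(x_{n+1},x_{n+2})=0$. This completes the induction.

The sequence $(x_n)$ is therefore bounded. Its recurrence has the characteristic roots $\rho$ and $-1/\rho$, so $x_n=\rho^n$. Consequently $g(\kappa)=\{\rho\}$, and $g$ contains the intended sets for $\mu$ and $\nu$. By (b), $F\subseteq g(c)$.

*The tape.* Take $x\in g(p)$. We construct sets $A_0\subseteq A_1\subseteq\cdots$ with $A_n\subseteq\{1,\dots,n\}$ and $|x-\ulcorner A_n\urcorner|\le\rho^n/2$. By (E3) we can start with $A_0=\emptyset$.

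Given $A_n$, put $d=x-\ulcorner A_n\urcorner$. Both $|d|$ and $|d-\rho^{n+1}|$ are smaller than $\frac34\rho^n$. Apply (E3) with $\mu=\rho^n$ and $\nu=\rho^{n+1}$ to the codes of $A_n$ and $A_n\cup\{n+1\}$. It shows that both numbers are at most $\frac54\rho^{n+1}$. So $-\frac14\rho^{n+1}\le d\le\frac54\rho^{n+1}$, and one of the two sets can serve as $A_{n+1}$. Thus $x=\ulcorner P\urcorner$ for $P=\bigcup_nA_n$.

*The run.* The set $g(z)$ contains the code $x+4\rho$ of the initial configuration. By (d) it contains the codes of the whole run. By (c) and (E4), the run never reaches state $m$. So $M$ tolerates $P$. Admissibility at $y$ completes the proof that $g_P\subseteq g$. □

**Theorem 5.5.** For Łukasiewicz formulas, Cred is $\Pi^0_1$-complete and Skept is $\Pi^1_1$-complete. For $\Delta$-formulas, Cred is $\Sigma^1_1$-complete and Skept is $\Pi^1_1$-complete. Hardness holds for constant-free wADFs with at most thirteen statements.

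**Proof.** Membership is Proposition 5.2. For hardness we reduce from the problems of Lemma 5.3.

By Lemma 5.4, $D_M$ has an admissible gpi with $g(e)=\{0\}$ iff $M$ tolerates some set. If $\Delta$ is available, replace $\varphi_e$ by $\varphi_e\vee[p=c]$. This excludes exactly the finite sets $P$. Both claims on Cred follow.

For Skept, extend the original $D_M$ by three statements:
$$\varphi_a=a\oplus e,\qquad\varphi_r=(r\wedge\nu)\ \big|\ r+\min\big(y,(2r-y)^+\big),\qquad\varphi_o=\neg r\vee a.$$
We claim that some preferred $g$ has $g(o)\ne\{1\}$ iff $M$ tolerates an infinite set. We use Lemma 3.5 for $a$, $r$ and $o$ in turn. Note that the only minimal invariant set for $o$ is the set of values of $\varphi_o$.

Suppose that $M$ tolerates an infinite $P$. Extend $g_P$ by $g(a)=\{0\}$, and let $g(r)$ be the least invariant set containing 1. All its members are positive. For each $x\in g(r)$ there is an $n\in P$ with $\rho^n\le x$. With $y=\rho^n$, the second alternative of $\varphi_r$ adds $\rho^n$ to any number that is at least $x$. Repeating this leads from $x$ to 1. So every invariant subset of $g(r)$ contains 1, and $g(r)$ is minimal. We obtain a preferred gpi with $0\in g(o)$.

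Conversely, let $g$ be preferred with $g(o)\ne\{1\}$. Then $g(a)\ne\{1\}$ and $g(r)\ne\{0\}$. If $g(e)$ had a positive member, repeated addition would put 1 into $g(a)$. Since $\{1\}$ is invariant, minimality would give $g(a)=\{1\}$. Hence $g(e)=\{0\}$, and $g$ extends $g_P$ for a tolerated $P$.

Assume that $P$ is finite. Take any $\varepsilon>0$ with $2\varepsilon\le\rho^n$ for all $n\in P$. The second alternative of $\varphi_r$ fixes each point of $[0,\varepsilon]$. The first one never increases $r$, and it reaches $[0,\varepsilon]$ from every point. So $g(r)\cap[0,\varepsilon]$ is invariant, and by minimality it equals $g(r)$. As $\varepsilon$ can be arbitrarily small, $g(r)=\{0\}$. This is a contradiction, so $P$ is infinite. □

## 6 An Alternative Valuation Structure

The non-empty subsets of $[0,1]$ do not form a complete partial order under $\supseteq$, since a chain may have an empty intersection. One might suspect that this causes the undecidability. We therefore consider *compact gpis*, all of whose values are compact. Preferred now means minimal among the admissible compact gpis.

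For Łukasiewicz formulas this is an instance of the original definition [5, Definition 3.1]. Take the non-empty compact sets as values, ordered by $\supseteq$ with $\mathbf u$ added at the bottom. Let each acceptance condition map a tuple of sets to the image of their product under $\varphi_s$. Greatest lower bounds are closures of unions, and least upper bounds of chains are intersections. The operator of [5] is then that of Definition 3.1, with $\mathbf u$ acting like $[0,1]$.

**Theorem 6.1.** For Łukasiewicz formulas and compact gpis, Cred is $\Pi^0_1$-complete and Skept is $\Pi^0_2$-complete.

**Proof.** By continuity, the pointwise closure of an admissible gpi is admissible. So Cred is the same problem as in Theorem 5.5. By compactness and Zorn's lemma, every admissible compact gpi contains a preferred one.

For membership of Skept, we show that a counterexample exists iff there are a rational $\varepsilon>0$, a finite non-empty set $T$ of $s$-terms and a point $w$ such that
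$$\max_{t\in T}|t(w')-x|\ge\varepsilon\quad\text{for all completions }w'\text{ of }\langle w\rangle.\tag{3}$$

Let $g$ be preferred with $g(s)\ne\{x\}$. For each completion $w'$ of $g$, the closure of $\langle w'\rangle$ is $g$. So $t(w')\ne x$ for some $s$-term $t$. The completions of $g$ form a compact set, so one finite $T$ and one $\varepsilon$ work for all of them. Any completion $w$ of $g$ then satisfies (3).

Conversely, the inequality in (3) extends to the closure of $\langle w\rangle$. This closure contains a preferred $g$, and then $g(s)\ne\{x\}$.

For fixed $\varepsilon$ and $T$, (3) is a computable list of closed semilinear conditions on $w$. As in Proposition 5.2, their joint solvability is $\Pi^0_1$. Hence the complement of Skept is in $\Sigma^0_2$.

For hardness, extend $D_M$ by $\varphi_a=a\oplus e$ and $\varphi_o=\neg y\vee a$. Lemma 3.5 holds for compact gpis with the same proof. Let $g$ be preferred with $g(o)\ne\{1\}$. As in Theorem 5.5, we get $g(y)\ne\{0\}$ and $g(e)=\{0\}$. By Lemma 5.4 and minimality, $g$ restricts to the closure of $g_P$ for a tolerated $P$. Since $g(y)\ne\{0\}$, the set $P$ is non-empty.

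Conversely, let $M$ tolerate a non-empty $P$. Extend the closure of $g_P$ by $a\mapsto\{0\}$ and $o\mapsto[0,1]$, and take a preferred $g$ contained in it. By Lemma 5.4, $g$ contains $g_P$. So $1-\rho^n\in g(o)$ for $n\in P$. The claim now follows from Lemma 5.3. □

## 7 Related Work and Conclusions

We have examined how far the results of [5] extend to the generalized partial interpretations proposed there. Over the unit interval, the bounds for credulous and skeptical acceptance survive for minimum, maximum, negation and $\Delta$. Once truncated addition is allowed, both problems are undecidable, and we have located them exactly.

The closest follow-up to [5] that we know of is by Bogaerts [3]. He develops wADF semantics from approximation fixpoint theory, assuming an ordering on the degrees, and studies their complexity. For finitely many values, admissible gpis correspond to the trap spaces of multi-valued networks [15]. The complexity of minimal trap spaces in the Boolean case is analyzed in [12]. We are not aware of earlier undecidability results for gpis.

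High undecidability is known for *infinite* argumentation frameworks. Andrews and San Mauro [1] show that grounded acceptance is $\Pi^1_1$-complete for computable Dung frameworks. They also show that the iteration lengths of countable frameworks are exactly the countable ordinals.

Several of our tools have precedents. Jeż and Okhotin [8] show that greatest solutions of equations over sets of integers, with union, intersection and addition, represent exactly the $\Sigma^1_1$ sets. Lemma 4.2 is an analogue for Cantor sets and shares their idea of manipulating digits by addition. The link between unbounded choice and $\Pi^1_1$ termination is classical [2]. So is the simulation of Turing machines by piecewise linear maps acting on digit expansions [10].

Our results go beyond these works in three respects:

1. The frameworks are finite, and the hardness proofs use a bounded number of statements. Still, the grounded iteration can be longer than in any countable Dung framework.
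2. Theorem 4.5 produces all non-empty analytic subsets of $[0,1]$ themselves, without any encoding. This is what the packing argument is needed for.
3. The $\Pi^1_1$ lower bound uses only continuous conditions with integer coefficients, and the whole configuration of the machine is stored in a single degree.

Some questions remain. The covers in Theorem 4.5 are not chosen effectively, and we do not know exactly which grounded values arise without real constants. It would also be interesting to classify the product t-norm, and the attack-only weighted frameworks suggested in [5].
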